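# Maximizing Margins on Non-Separable Data with Any Step Size

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the implicit bias of gradient descent on the cross-entropy of a linear model, when the data need not be separable and the step size is arbitrary. In this regime, which covers next-token prediction with fixed embeddings, the iterates can oscillate forever and the loss need not approach its infimum. We prove that on every finite dataset, the distance between gradient descent and gradient flow never exceeds a constant times the longest step taken so far. The constant depends only on the geometry of the features. As a consequence, for every constant step size, the iterates equal $\hat w\log t+O(\log\log t)$, where $\hat w$ is the max-margin vector of the separable part of the data. Earlier results required either small steps or separable data. The same expansion holds almost surely for stochastic gradient descent with any momentum. Finally, we show that finiteness is essential: on an infinite dataset with bounded features, the limit direction can depend on the step size.

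## 1 Introduction

Many datasets are only partly separable. In text, a context is often followed by several different tokens, so that no predictor can reach zero loss. Most tokens never follow that context, and pushing their probabilities to zero sends the weights to infinity. The direction of this escape, called the implicit bias, governs what the model eventually predicts on unseen inputs. It is well understood when the steps are small enough for the loss to decrease. Yet models are commonly trained with larger steps (Cohen et al., 2021), with noisy gradients and with momentum.

We consider inputs $x\in[N]$, labels $y\in[M]$, a distribution $p(x,y)$, and fixed features $\phi(x,y)\in\mathbb R^d$. The model and its loss are
$$
p_w(y|x)=\frac{\exp\langle\phi(x,y),w\rangle}{\sum_z\exp\langle\phi(x,z),w\rangle},\qquad
\mathcal L(w)=-\sum_{x,y}p(x,y)\log p_w(y|x). \tag{1}
$$
Logistic regression is the case $M=2$. Multiclass regression and linear next-token prediction are obtained when $\phi(x,y)$ is the tensor product of an embedding of $x$ and an embedding of $y$. We make no assumption on $p$ or $\phi$.

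**Problem 1.** *Find the implicit bias of gradient descent on (1), for every dataset and every step size.*

Two parts of this problem have been solved. The first concerns small steps. Soudry et al. (2018) proved max-margin convergence on separable data, which Nacson et al. (2019) and Wang et al. (2022) extended to mini-batches and momentum. Ji and Telgarsky (2019) treated arbitrary binary data, with a directional error $O(\sqrt{\log\log t/\log t})$. Thrampoulidis (2024) and Li et al. (2024) obtained small-step results for next-token prediction.

The second part concerns separable data. Wu et al. (2023) proved max-margin convergence of logistic regression for any constant step size, under assumptions on the support vectors. On separable data the oscillations eventually stop, and much recent work bounds how long they last (Wu et al., 2024; Crawshaw and Liu, 2026; Gong and Li, 2026; Wen et al., 2026; Musat and Boumal, 2026).

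To our knowledge, the case of large steps on non-separable data has remained open. There, gradient descent can cycle or behave chaotically (Meng et al., 2024). The gradient does not vanish, and there is no final monotone phase to analyze. The bias comes from a drift of order $1/t$ per step, which has to be separated from oscillations of constant size.

**Contributions.** We resolve Problem 1 through the following results.

- We show that gradient descent stays within a constant times its longest step from gradient flow, at all times and for all step-size rules (Theorem 3).
- We deduce that every constant step size leads to the max-margin direction, with error $O(\log\log t/\log t)$ (Theorem 5). In its dependence on $t$, this is the square of the small-step bound of Ji and Telgarsky (2019).
- We extend the result to momentum, and to shuffled, independent or adversarially ordered mini-batches (Theorem 6 and Corollary 7).
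- We show that the conclusion can fail for infinite datasets, and for step sizes of order $\log t$ (Propositions 8 and 9).

## 2 The Ingredients of Problem 1

This section specifies the limit, the algorithms and the constants that appear in our answer.

**Which direction.** We use the decomposition of Ji and Telgarsky (2019), written for several classes. A *comparison* is a triple $i=(x,y,z)$ with $p(x,y)>0$. Its margin is $\langle g_i,w\rangle$, where
$$
g_i=\phi(x,y)-\phi(x,z).
$$
Let $\mathcal K$ be the cone of vectors whose margins are all nonnegative. A comparison is *tied* if its margin vanishes on $\mathcal K$, and *separable* otherwise. For example, the comparison of two labels observed with the same input is tied. Let $S$ be the span of the tied $g_i$, and define
$$
\hat w=\arg\min\big\{\|v\| : v\perp S,\ \langle g_i,v\rangle\ge1\text{ for all separable }i\big\}. \tag{2}
$$
This program is always feasible. Indeed, one can pick for each separable comparison a vector of $\mathcal K$ giving it margin one, and add these vectors. We have $\hat w\ne0$ exactly when some comparison is separable. We call the dataset *non-degenerate* if (2) admits Lagrange multipliers that are positive on all active inequalities.

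**Which algorithms.** All the dynamics below start from the same arbitrary point $w_0$.

*Gradient flow* is the solution of $\bar w'(\tau)=-\nabla\mathcal L(\bar w(\tau))$.

*Gradient descent* uses positive step sizes $\eta_t$, which may depend on the iterates. We record its elapsed time and its longest step:
$$
w_{t+1}=w_t-\eta_t\nabla\mathcal L(w_t),\qquad \tau_t=\sum_{s<t}\eta_s,\qquad \Delta_t=\max_{s<t}\|w_{s+1}-w_s\|. \tag{3}
$$

*Mini-batch descent with momentum* uses $\eta>0$, $\beta\in[0,1)$ and $w_{-1}=w_0$:
$$
w_{t+1}=w_t-(1-\beta)\eta\nabla\mathcal L_t(w_t)+\beta(w_t-w_{t-1}). \tag{4}
$$
Here $\mathcal L_t$ is the loss (1) for the empirical distribution $p_t$ of batch $t$, whose support lies in that of $p$. The factor $1-\beta$ is only a normalization of $\eta$.

**Which constants.** Consider a finite family of nonzero vectors, of rank $r$. Let $\mathcal V$ be the set of subspaces spanned by its subfamilies, including $\{0\}$. Define
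$$
\theta=\min_{V\in\mathcal V,\ f\notin V}\frac{\operatorname{dist}(f,V)}{\|f\|},\qquad \kappa=\Big(1+\frac1\theta\Big)^r, \tag{5}
$$
where $f$ ranges over the family. Since the family is finite, $\theta>0$.

Unless stated otherwise, the family consists of the nonzero differences $\phi(x,z)-\phi(x,z')$. If there are none, the loss is constant and there is nothing to prove. We write $R$ and $R_{\min}$ for the largest and smallest norms in this family, and $p_{\min}$ for the smallest positive value of $p$. All gradients have norm at most $R$.

## 3 Discretization Errors as Perceptron Updates

This section compares gradient descent with gradient flow. The usual comparison adds up local errors and needs a stable update map. Neither is available here, since the local errors are not summable and the map can be expansive. We will instead use only the directions and signs of the forces that act on the error.

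For a distribution $q$ on labels, write $\phi(x,q)=\sum_zq(z)\phi(x,z)$. Then
$$
-\nabla\mathcal L(w)=\sum_{x,y}p(x,y)\big(\phi(x,y)-\phi(x,p_w(\cdot|x))\big). \tag{6}
$$
The difference of two such gradients splits over pairs of labels.

**Lemma 1 (Pairwise forces).** *For positive distributions $q,\bar q$ on $[M]$,*
$$
\phi(x,\bar q)-\phi(x,q)=\sum_{z<z'}c_{zz'}\big(\phi(x,z)-\phi(x,z')\big),\qquad c_{zz'}=\bar q(z)q(z')-q(z)\bar q(z').
$$
*The coefficient $c_{zz'}$ has the sign of $\log\frac{\bar q(z)}{\bar q(z')}-\log\frac{q(z)}{q(z')}$.*

*Proof.* The left side equals $\sum_{z,z'}\bar q(z)q(z')(\phi(x,z)-\phi(x,z'))$. Group the terms $(z,z')$ and $(z',z)$. For the sign, divide $c_{zz'}$ by $q(z')\bar q(z')$. ∎

For the model (1), the log-odds of $z$ against $z'$ equal $\langle f,w\rangle$, with $f=\phi(x,z)-\phi(x,z')$. Hence the gap between two flows moves along finitely many vectors $f$, and each of them pushes it toward the hyperplane $f^\perp$. Discretization can reverse the sign of a push, but only when the gap is within one step of that hyperplane. This is how a perceptron with a margin threshold behaves when every example is given with both labels, and such a perceptron has bounded weights.

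**Lemma 2 (Confinement).** *Let $(f_j)$ be a finite family of nonzero vectors, with $\kappa$ given by (5). Let $\delta>0$ and $\nu\ge0$. Suppose that on $[0,T]$,*
$$
D(s)=U(s)+\int_0^s\sum_jc_j(s')f_j\,ds',\qquad \|U(s)\|\le\nu,
$$
*with integrable $c_j$. Suppose also that for every $j$ and almost every $s$,*
$$
|\langle f_j,D(s)\rangle|\ge\delta\|f_j\|\quad\Longrightarrow\quad c_j(s)\langle f_j,D(s)\rangle\le0. \tag{7}
$$
*Then $\|D(s)\|\le\kappa(\delta+\nu)$ on $[0,T]$.*

The bound depends neither on $T$ nor on the sizes of the $c_j$. Lemma 2 is a continuous-time form of the perceptron cycling theorem (Minsky and Papert, 1969; Block and Levin, 1970; Amaldi and Hauser, 2005), and we do not claim the underlying phenomenon as new. Appendix A gives a direct proof with the constant (5).

**Theorem 3 (Uniform tracking).** *For every distribution $p$, every initialization, all positive step sizes and every $t\ge1$, gradient descent (3) satisfies*
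$$
\|w_t-\bar w(\tau_t)\|\le\kappa\,\Delta_t.
$$
*In particular, every constant step size $\eta$ gives $\sup_t\|w_t-\bar w(\eta t)\|\le\kappa R\eta$.*

*Proof.* Let $u$ interpolate the iterates linearly, with $u(\tau_s)=w_s$, and set $D=u-\bar w$. For $s<t$ and $\tau\in(\tau_s,\tau_{s+1})$,
$$
D'(\tau)=\nabla\mathcal L(\bar w(\tau))-\nabla\mathcal L(w_s).
$$
By (6) and Lemma 1, this is a combination of feature differences $f$. Each nonzero coefficient has the sign of
$$
\langle f,\bar w(\tau)-w_s\rangle=-\langle f,D(\tau)\rangle+\langle f,u(\tau)-w_s\rangle .
$$
The last term is at most $\Delta_t\|f\|$ in absolute value. So (7) holds for every $\delta>\Delta_t$, and Lemma 2 applies with $U=0$. ∎

The closest results that we know concern polyhedral systems. Gelfand et al. (2010) used the cycling theorem to bound the weights of herding, a zero-temperature limit of maximum-likelihood training. Dupuis and Ishii (1991) bounded the sensitivity to perturbations of paths reflected in polyhedra. Sharifnassab et al. (2020) did so for subgradient flows of piecewise linear convex functions. Replacing the softmax by a maximum would discard the exponentially small gradients that create the implicit bias. Lemma 1 keeps them, and shows that the *difference* of two softmax trajectories has an exact polyhedral structure.

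## 4 Implicit Bias in Oscillating Regimes

This section turns tracking into an answer to Problem 1.

### 4.1 Full Batches

It remains to locate the flow. Its component in $S$ is bounded, so this component only multiplies the weights of the separable comparisons by bounded factors. Such factors shift the thresholds in (7) by constants. We can therefore apply Lemma 2 a second time, to the gap between the flow and the ray spanned by $\hat w$. This is done in Appendix B.

**Proposition 4 (Gradient flow).** *The projection of $\bar w(\tau)$ on $S$ is bounded. There is a constant $C$, depending on $\phi$, $p$ and $w_0$, such that for all $\tau\ge0$,*
$$
\|\bar w(\tau)-\hat w\log(1+\tau)\|\le C\log\log(3+\tau).
$$
*For a non-degenerate dataset, the left side is bounded.*

For separable binary data, this is the expansion of Soudry et al. (2018), who also showed that degenerate support vectors can produce a $\log\log$ term. Combining Proposition 4 with Theorem 3 gives our main result.

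**Theorem 5 (Implicit bias for any step size).** *With the same constant $C$, which does not depend on the step sizes, gradient descent (3) satisfies*
$$
\|w_t-\hat w\log(1+\tau_t)\|\le\kappa\Delta_t+C\log\log(3+\tau_t).
$$
*Suppose that $\hat w\ne0$. Then $w_t/\|w_t\|\to\hat w/\|\hat w\|$ whenever $\tau_t\to\infty$ and $\Delta_t=o(\log\tau_t)$. For every constant step size $\eta>0$ and every $t\geq1$ with $w_t\ne0$,*
$$
\Big\|\frac{w_t}{\|w_t\|}-\frac{\hat w}{\|\hat w\|}\Big\|\le\frac{2\kappa R\eta+2C\log\log(3+\eta t)}{\|\hat w\|\log(1+\eta t)}.
$$
*For a non-degenerate dataset, the $\log\log$ terms can be replaced by constants.*

*Proof.* The first bound is the triangle inequality. The rest follows from $\big\|a/\|a\|-b/\|b\|\big\|\le2\|a-b\|/\|b\|$. ∎

The theorem covers every schedule that is bounded away from zero and satisfies $\eta_t=o(\log t)$. It also covers normalized gradient descent, $\eta_t=\eta/\|\nabla\mathcal L(w_t)\|$, for which $\Delta_t=\eta$ and $\tau_t\ge\eta t/R$.

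The result can be read on the predictions too. For a constant step size and a separable comparison $i=(x,y,z)$, substituting the expansion in (1) gives
$$
p_{w_t}(z|x)=t^{-\langle g_i,\hat w\rangle+o(1)}.
$$
The probabilities of the observed labels may never settle. Those of the labels that can be ruled out still decay, with exponents that do not depend on $\eta$.

### 4.2 Mini-Batches and Momentum

On non-separable data, the noise of stochastic gradients does not vanish, and its partial sums are typically of order $\sqrt t$. Putting this noise in the term $U$ of Lemma 2 would therefore hide the drift.

We reweight the examples instead. Multiplying the gradient of an example by $\omega\le1$ is the same as mixing the prediction with the true label, in proportions $\omega$ and $1-\omega$. Along the flow, this changes the log-odds by at most $\log(1/\omega)+O(1)$. Unbalanced batches thus have only a logarithmic cost. The next theorem and its corollary are proved in Appendix C.

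**Theorem 6 (Tracking with batches and momentum).** *Consider (4) with any $\eta>0$ and $\beta\in[0,1)$. Cut the steps into consecutive blocks of length $n$. Suppose that for some $\rho\in(0,n]$, each of the first $\lceil t/n\rceil$ blocks satisfies*
$$
\sum_{s\in\mathrm{block}}p_s(x,y)\ge\rho\,p(x,y)\qquad\text{for all }x,y.
$$
*Then*
$$
\Big\|w_t-\bar w\Big(\frac{\eta\rho t}{n}\Big)\Big\|\le(\kappa+1)\Big(\frac{\eta R}{1-\beta}+2\eta\rho R+\frac{\Lambda}{R_{\min}}\Big),
$$
*where $\Lambda=0$ if $\rho=n$, and $\Lambda=\frac{\mathcal L(w_0)}{p_{\min}}+\log\frac{n}{\rho\,p_{\min}}$ otherwise.*

**Corollary 7 (Three ways to sample).** *Fix any $\eta>0$, any $\beta\in[0,1)$ and any batch size.*

1. *If training proceeds by epochs, each passing once through the data in any order, then $\sup_t\|w_t-\bar w(\eta t)\|<\infty$.*
2. *Suppose that for each large $t$ there is a length $n_t=t^{o(1)}$ such that every pair in the support of $p$ occurs in each of the first $\lceil t/n_t\rceil$ blocks of that length. Then $w_t=\hat w\log t+O(\log n_t+\log\log t)$.*
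3. *If the examples are drawn independently from $p$, then almost surely $w_t=\hat w\log t+O(\log\log t)$.*

*In all three cases, $w_t/\log t\to\hat w$.*

In summary, the step size, the momentum and the frequencies of the examples affect only lower-order terms. The leading term is fixed by the features and by the set of pairs that occur.

## 5 Limits of the Results

This section shows that the restrictions in our statements are needed. All examples are binary. A *signed sample* $g$ contributes the loss $\psi(\langle g,w\rangle)$, where $\psi(s)=\log(1+e^{-s})$. Proofs are in Appendix D.

### 5.1 Small Angles and Infinite Data

Let $\mu$ be a distribution on $(0,1]$, write $w=(a,b,v)$, and consider
$$
\mathcal L(a,b,v)=\frac16\,\mathbb E_{\varepsilon\sim\mu}\sum_{\pm}\big[\psi(\pm v)+\psi(\varepsilon a\pm v)+\psi(\varepsilon b)\big]. \tag{8}
$$
This is logistic regression on the signed samples $(0,0,\pm1)$, $(\varepsilon,0,\pm1)$ and $(0,\varepsilon,0)$. Oscillations of $v$ speed up $a$ and leave $b$ unaffected. For $\eta>24$, let $y_\eta$ be the positive solution of $y=\frac{\eta}{12}\tanh(y/2)$.

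**Proposition 8 (Lasting effects of oscillations).** *Run gradient descent on (8) with a constant step size $\eta>24$, from $(a_0,0,y_\eta)$ with $a_0$ large enough. Then $(-1)^tv_t\to y_\eta$, while the flow satisfies $\bar v(\tau)\to0$. The other two coordinates tend to infinity under both dynamics.*

1. *If $\mu$ is the point mass at $\varepsilon$, then $a_t-\bar a(\eta t)\to\varepsilon^{-1}\log\cosh y_\eta$.*
2. *If $\mu$ is uniform, then $a_t/b_t\to(1+3y_\eta^2/\pi^2)^{1/3}$, while $\bar a(\tau)/\bar b(\tau)\to1$.*

The first case is a finite dataset on which the loss stays away from its infimum and Theorem 5 applies. It has $R^2=1+\varepsilon^2\le2$ and $\theta=\varepsilon/R$. Moreover, $\log\cosh y_\eta\sim\eta/12$ as $\eta\to\infty$. The linear dependence on $\eta$ in Theorem 3 is therefore optimal, and $\kappa$ cannot be replaced by anything smaller than $1/(24\theta)$.

In the second case the loss is still convex, smooth and Lipschitz, but the limit direction depends on the step size. These properties alone thus cannot imply our results.

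### 5.2 Growing Steps and Independent Sampling

The condition $\eta_t=o(\log t)$ cannot be relaxed to $O(\log t)$. Nor can the bounded distance obtained with epochs be extended to independent sampling.

**Proposition 9 (Sharp logarithms).**

1. *Take the signed samples $(1,0)$, $(0,1)$ and $(0,-1)$ with equal weights, and $\eta_t=\alpha\log(t+2)$ with any $\alpha>0$. For all but countably many values of the second coordinate of $w_0$, the direction of gradient descent does not converge to $\hat w=(1,0)$.*
2. *Take the signed samples $\pm1$ in dimension one, with equal weights. The flow is bounded. Yet (4), with $\beta=0$, any $\eta>0$ and independent batches of size one, satisfies $\limsup_t|w_t|/\log\log t\ge1$ almost surely.*

## 6 Discussion

We have shown that the max-margin bias of the cross-entropy does not require stable training or convergence of the loss. On a finite dataset, the gap between gradient descent and gradient flow moves like a perceptron and stays bounded, however long the oscillations last.

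Our constant $\kappa$ is exponential in the rank, while our lower bound is only of order $1/\theta$. We do not know which is closer to the truth. The improvement over earlier rates is therefore in the dependence on time, and not in the dependence on the dataset. The argument also relies on fixed features and scalar step sizes. Learned embeddings and coordinate-wise adaptive methods change the update directions during training, and would need further ideas.

## Appendix A. Confinement - Proof of Lemma 2

By rescaling the $c_j$, we may assume that $\|f_j\|=1$. Set $E=D-U$ and $\delta'=\delta+\nu$. The path $E$ is absolutely continuous, with $E(0)=0$ and $E'=\sum_jc_jf_j$.

If $|\langle f_j,E\rangle|\ge\delta'$, then $\langle f_j,D\rangle$ has the same sign and has absolute value at least $\delta$. Hence, almost everywhere,
$$
|\langle f_j,E\rangle|\ge\delta'\quad\Longrightarrow\quad c_j\langle f_j,E\rangle\le0. \tag{9}
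$$

Define the radii $\gamma_k=\delta'\big((1+1/\theta)^k-1\big)$. They satisfy $\gamma_0=0$ and
$$
\theta(\gamma_{k+1}-\gamma_k)=\gamma_k+\delta'.
$$
Consider the potential
$$
\Phi(s)=\max_{V\in\mathcal V}\Phi_V(s),\qquad \Phi_V(s)=\operatorname{dist}(E(s),V)^2+\gamma_{\dim V}^2 .
$$
It is absolutely continuous, being a finite maximum of absolutely continuous functions. We show that it does not increase.

Fix an interior time at which $\Phi$ and $E$ are differentiable, $E'=\sum_jc_jf_j$, and (9) holds. Almost every time qualifies. Let $V$ attain the maximum, and let $k=\dim V$. The function $\Phi-\Phi_V$ is nonnegative and vanishes at this time, so its derivative is zero. Writing $E=E_\parallel+E_\perp$ with $E_\parallel\in V$ and $E_\perp\perp V$, we get
$$
\Phi'=\Phi_V'=2\sum_{j:\,f_j\notin V}c_j\langle f_j,E_\perp\rangle. \tag{10}
$$

We now use the maximality of $V$ twice. First, $\Phi_V\ge\Phi_{\{0\}}$ gives $\|E_\parallel\|\le\gamma_k$. Second, for $f_j\notin V$, comparing with $V+\mathbb Rf_j$ gives
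$$
\frac{\langle f_j,E_\perp\rangle^2}{\operatorname{dist}(f_j,V)^2}
=\operatorname{dist}(E,V)^2-\operatorname{dist}(E,V+\mathbb Rf_j)^2
\ge\gamma_{k+1}^2-\gamma_k^2\ge(\gamma_{k+1}-\gamma_k)^2 .
$$
It follows that
$$
|\langle f_j,E_\perp\rangle|\ge\theta(\gamma_{k+1}-\gamma_k)=\gamma_k+\delta'\ge|\langle f_j,E_\parallel\rangle|+\delta'.
$$
So $\langle f_j,E\rangle$ has the sign of $\langle f_j,E_\perp\rangle$, and its absolute value is at least $\delta'$. By (9), every term of (10) is nonpositive.

Therefore $\|E(s)\|^2\le\Phi(s)\le\Phi(0)=\gamma_r^2$, and $\|D(s)\|\le(\kappa-1)\delta'+\nu\le\kappa(\delta+\nu)$. ∎

## Appendix B. Gradient Flow - Proof of Proposition 4

**The tied component.** The loss does not increase along the flow, and all its terms are nonnegative. Hence
$$
p_{\bar w(\tau)}(y|x)\ge c_0:=e^{-\mathcal L(w_0)/p_{\min}}\qquad\text{whenever }p(x,y)>0. \tag{11}
$$
In particular, every margin $\langle g_i,\bar w(\tau)\rangle$ is at least $\log c_0$.

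If $i$ is tied, then $\langle-g_i,\cdot\rangle$ is nonnegative on $\mathcal K$. By Farkas' lemma, $-g_i$ is a nonnegative combination of the $g_j$. So the margin of $i$ is also bounded above. The tied vectors span $S$, and thus the projection of $\bar w(\tau)$ on $S$ is bounded.

**The separable component.** Let $\Pi$ be the orthogonal projection on $S^\perp$. For a separable comparison $i$, set
$$
h_i=\Pi g_i,\qquad m_i=\langle h_i,\hat w\rangle\ge1 .
$$
Note that $h_i\ne0$. In the rest of this appendix, sums run over separable comparisons. Since $p_w(z|x)=p_w(y|x)e^{-\langle g_i,w\rangle}$ for $i=(x,y,z)$, projecting (6) gives
$$
\Pi\bar w'=\sum_ik_i(\tau)\,e^{-\langle h_i,\Pi\bar w\rangle}h_i,\qquad
k_i=p(x,y)\,p_{\bar w}(y|x)\,e^{-\langle g_i,(I-\Pi)\bar w\rangle}.
$$
If no comparison is separable, then $\Pi\bar w$ is constant and we are done. Otherwise, the first step gives a constant $K\ge1$ with $1/K\le k_i(\tau)\le K$ for all $i$ and $\tau$.

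The optimality conditions of (2) give $\hat w=\sum_i\lambda_ih_i$, where $\lambda_i\ge0$, and $\lambda_i=0$ unless $m_i=1$. The gap $D(\tau)=\Pi\bar w(\tau)-\hat w\log(1+\tau)$ therefore satisfies
$$
D'=\sum_ic_ih_i,\qquad c_i=\frac{k_i\,e^{-\langle h_i,D\rangle}}{(1+\tau)^{m_i}}-\frac{\lambda_i}{1+\tau}.
$$
Fix a horizon $T$, and set
$$
B_0=1+\log K+\max_{i:\lambda_i>0}|\log\lambda_i|,\qquad B=B_0+\log\big(1+\log(1+T)\big).
$$

If $\lambda_i>0$, then $(1+\tau)c_i=k_ie^{-\langle h_i,D\rangle}-\lambda_i$. This is negative when $\langle h_i,D\rangle\ge B_0$, and positive when $\langle h_i,D\rangle\le-B_0$.

If $\lambda_i=0$, then $c_i>0$, and we split it in two. The part $c_i\mathbf 1\{\langle h_i,D\rangle<B\}$ vanishes when $\langle h_i,D\rangle\ge B$, and is positive when $\langle h_i,D\rangle\le-B$. The other part has a bounded integral:
$$
\int_0^Tc_i\mathbf 1\{\langle h_i,D\rangle\ge B\}\,d\tau\le Ke^{-B}\log(1+T)\le K. \tag{12}
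$$

Let $U(\tau)$ be $D(0)$ plus the integrals up to $\tau$ of these second parts, each multiplied by its $h_i$. Lemma 2 then applies on $[0,T]$ to the family $(h_i)$, with
$$
\delta=\frac{B}{\min_i\|h_i\|},\qquad \nu=\|w_0\|+K\sum_i\|h_i\|.
$$
It gives $\|D(T)\|=O(\log\log(3+T))$. Adding the bounded tied component proves the stated bound.

For a non-degenerate dataset, choose multipliers such that $\lambda_i=0$ implies $m_i>1$, and take $B=B_0$. The integral in (12) is then at most $K/(m_i-1)$. Both $\delta$ and $\nu$ can be taken independent of $T$, so $D$ is bounded. ∎

## Appendix C. Mini-Batches and Momentum

### C.1 Proof of Theorem 6

**Removing momentum.** By induction on (4), $\|w_{j+1}-w_j\|\le\eta R$. We use the standard auxiliary sequence (Ghadimi et al., 2015)
$$
u_j=w_j+\frac{\beta}{1-\beta}(w_j-w_{j-1}).
$$
It satisfies $u_0=w_0$ and $u_{j+1}=u_j-\eta\nabla\mathcal L_j(w_j)$. Let $u(s)$ be its linear interpolation. For $s\in[j,j+1]$,
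$$
\|u(s)-w_j\|\le\eta R+\frac{\beta\eta R}{1-\beta}=\frac{\eta R}{1-\beta}. \tag{13}
$$

**A reference path with the same batches.** Set $h=\eta\rho$. For each block $k<\lceil t/n\rceil$ and each pair $(x,y)$ in the support of $p$, define
$$
q_k(z|x)=\frac1h\int_{kh}^{(k+1)h}p_{\bar w(\tau)}(z|x)\,d\tau,\qquad
\omega_k(x,y)=\frac{\rho\,p(x,y)}{\sum_{j=kn}^{(k+1)n-1}p_j(x,y)}.
$$
By assumption, $\rho p_{\min}/n\le\omega_k\le1$. If $\rho=n$, both sides of the assumption have total mass $n$, so $\omega_k=1$.

Let $\bar u(0)=w_0$. For $s\in(j,j+1)$ with $j$ in block $k$, set
$$
\bar u'(s)=\eta\sum_{x,y}p_j(x,y)\,\omega_k(x,y)\big(\phi(x,y)-\phi(x,q_k(\cdot|x))\big).
$$
By (6), the increment of $\bar u$ over block $k$ is
$$
h\sum_{x,y}p(x,y)\big(\phi(x,y)-\phi(x,q_k(\cdot|x))\big)=\bar w((k+1)h)-\bar w(kh).
$$
Hence $\bar u(kn)=\bar w(kh)$. Each of the two paths has length at most $hR$ over its block, so
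$$
\|\bar u(s)-\bar w(\tau)\|\le2hR\qquad\text{for }s\in[kn,(k+1)n],\ \tau\in[kh,(k+1)h]. \tag{14}
$$

**Weights as predictions.** Define the positive distribution
$$
q_k^{xy}(z)=(1-\omega_k(x,y))\mathbf 1\{z=y\}+\omega_k(x,y)\,q_k(z|x).
$$
It satisfies $\phi(x,y)-\phi(x,q_k^{xy})=\omega_k(x,y)\big(\phi(x,y)-\phi(x,q_k(\cdot|x))\big)$. Thus $D=u-\bar u$ obeys $D(0)=0$ and
$$
D'(s)=\eta\sum_{x,y}p_j(x,y)\big(\phi(x,q_k^{xy})-\phi(x,p_{w_j}(\cdot|x))\big). \tag{15}
$$

Fix $f=\phi(x,z)-\phi(x,z')\ne0$. We bound the log-odds of $z$ against $z'$ in three steps.

- The ratio $q_k(z|x)/q_k(z'|x)$ is a weighted average of $e^{\langle f,\bar w(\tau)\rangle}$ over $[kh,(k+1)h]$. By (14), its logarithm is within $2hR\|f\|$ of $\langle f,\bar u(s)\rangle$.
- By (11), every ratio $q_k^{xy}(z)/q_k(z|x)$ lies in $[\omega_k,1/c_0]$, and it equals one if $\omega_k=1$. So the log-odds of $q_k^{xy}$ are within $\Lambda$ of those of $q_k(\cdot|x)$.
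- By (13), the log-odds of $p_{w_j}(\cdot|x)$ are within $\eta R\|f\|/(1-\beta)$ of $\langle f,u(s)\rangle$.

Now expand (15) with Lemma 1, keeping one term for each $(x,y,z,z')$. Repeating vectors in a family does not change $\kappa$. Each nonzero coefficient has the sign of a number within $\delta\|f\|$ of $-\langle f,D(s)\rangle$, where
$$
\delta=\frac{\eta R}{1-\beta}+2hR+\frac{\Lambda}{R_{\min}}.
$$
So (7) holds, and Lemma 2 gives $\|D(t)\|\le\kappa\delta$. Finally, (13) and (14) give $\|w_t-u(t)\|+\|\bar u(t)-\bar w(ht/n)\|\le\delta$. The triangle inequality concludes the proof. ∎

### C.2 Proof of Corollary 7

For the first item, take the epochs as blocks. The batches of an epoch average to $p$, so Theorem 6 applies with $\rho=n$. Proposition 4 then gives $w_t/\log t\to\hat w$.

For the second, let $m$ be the batch size. A pair that occurs in a block has total weight at least $1/m$ there. So Theorem 6 applies with $\rho=1/m$ and $n=n_t$, and gives
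$$
\Big\|w_t-\bar w\Big(\frac{\eta t}{mn_t}\Big)\Big\|=O(1+\log n_t).
$$
We conclude with Proposition 4, since $\log(1+\eta t/(mn_t))=\log t+O(1+\log n_t)$.

For the third, take $n_t=\lceil3\log t/p_{\min}\rceil$. The probability that one of the first $\lceil t/n_t\rceil$ blocks misses a pair of the support is at most $tNM(1-p_{\min})^{n_t}\le NM/t^2$. By the Borel–Cantelli lemma, the second item applies almost surely. ∎

## Appendix D. Counterexamples

Throughout, $\sigma(s)=1/(1+e^{-s})$.

### D.1 Proof of Proposition 8

Differentiating (8) gives
$$
-\partial_a\mathcal L=\frac{H(a,v)}6,\qquad-\partial_b\mathcal L=\frac{H(b,0)}6,\qquad\partial_v\mathcal L=\frac{\tanh(v/2)+G(a,v)}6,
$$
where
$$
H(a,v)=\mathbb E\big[\varepsilon\sigma(v-\varepsilon a)+\varepsilon\sigma(-v-\varepsilon a)\big],\qquad
G(a,v)=\mathbb E\big[\sigma(v-\varepsilon a)-\sigma(-v-\varepsilon a)\big].
$$
The function $H$ is even in $v$. The function $G$ is odd in $v$ and has the sign of $v$. As $a\to\infty$, both tend to zero, uniformly for bounded $v$.

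Moreover, $H(a,v)\ge\mathbb E[\varepsilon\sigma(-\varepsilon a)]>0$. Hence the first two coordinates increase to infinity, for both the descent and the flow. Along the flow, $|\bar v|$ decreases at rate at least $\tanh(|\bar v|/2)/6$, so $\bar v\to0$.

**The oscillation.** The sequence $y_t=(-1)^tv_t$ satisfies
$$
y_{t+1}=F(y_t)+\frac\eta6G(a_t,y_t),\qquad F(y)=\frac\eta6\tanh(y/2)-y .
$$
We have $F(y_\eta)=y_\eta$. By strict concavity, the slope of $y\mapsto\frac{\eta}{12}\tanh(y/2)$ at $y_\eta$ lies in $(0,1)$. Hence $|F'(y_\eta)|<1$.

Choose $\iota>0$ and $\lambda<1$ such that $|F'|\le\lambda$ on $I=[y_\eta-\iota,y_\eta+\iota]$. Then take $a_0$ so large that $\frac\eta6|G(a,y)|\le(1-\lambda)\iota$ for all $a\ge a_0$ and $y\in I$. By induction, $y_t\in I$ for all $t$. Since $a_t\to\infty$, we get $|y_{t+1}-y_\eta|\le\lambda|y_t-y_\eta|+o(1)$, so $y_t\to y_\eta$. The increments of $a_t$ and $b_t$ tend to zero.

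**Point mass.** As $a\to\infty$, $e^{\varepsilon a}H(a,v)\to2\varepsilon\cosh v$, uniformly for bounded $v$. Therefore
$$
e^{\varepsilon a_{t+1}}-e^{\varepsilon a_t}\to\frac{\eta\varepsilon^2}{3}\cosh y_\eta,\qquad
\frac{d}{d\tau}e^{\varepsilon\bar a(\tau)}\to\frac{\varepsilon^2}{3}.
$$
Summing and integrating give $e^{\varepsilon(a_t-\bar a(\eta t))}\to\cosh y_\eta$.

**Uniform distribution.** As $a\to\infty$, uniformly for bounded $v$,
$$
a^2H(a,v)=\int_0^as\big(\sigma(v-s)+\sigma(-v-s)\big)\,ds\to J(v),
$$
where $J$ is the same integral over $[0,\infty)$. We have $J(0)=\pi^2/6$. Integration by parts gives $J'(v)=\log(1+e^v)-\log(1+e^{-v})=v$, so $J(v)=\pi^2/6+v^2/2$. It follows that
$$
a_{t+1}^3-a_t^3\to\frac\eta2J(y_\eta),\qquad b_{t+1}^3-b_t^3\to\frac\eta2J(0).
$$
Hence $(a_t/b_t)^3\to1+3y_\eta^2/\pi^2$. Along the flow, the derivatives of $\bar a^3$ and $\bar b^3$ both tend to $J(0)/2$, so $\bar a/\bar b\to1$. ∎

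### D.2 Proof of Proposition 9

**Growing steps.** The second coordinate satisfies $v_{t+1}=v_t-\frac{\eta_t}3\tanh(v_t/2)$. Each update is a nonconstant analytic map, so only countably many initial values ever reach zero. We exclude them.

For large $t$, if $|v_t|\le1$ then
$$
|v_{t+1}|\ge\Big(\frac{\eta_t}3\tanh\frac12-1\Big)|v_t|\ge2|v_t|.
$$
So $|v_t|>1$ infinitely often. At those times, $|v_t|+|v_{t+1}|\ge\frac{\eta_t}3\tanh\frac12$. Thus $\limsup_t|v_t|/\log t>0$. Theorem 5 gives $\|w_t\|=O(\log t)$, so $v_t/\|w_t\|$ does not tend to zero.

**Independent sampling.** The flow solves $\bar w'=-\frac12\tanh(\bar w/2)$ and is bounded. Apply the second Borel–Cantelli lemma to consecutive disjoint windows, where a window starting at time $t$ has length $\lfloor\frac12\log_2t\rfloor$. Almost surely, infinitely many of them contain only the sample $+1$.

Consider such a window. If $w_t\le-\log\log t$, the desired bound holds at time $t$. Otherwise, the updates $w\mapsto w+\eta\sigma(-w)$ raise a negative $w$ by at least $\eta/2$, so $w$ becomes nonnegative within $O(\log\log t)$ steps. We then telescope $e^w$, as in the scalar analysis of Cabannes et al. (2024). Each further step increases it by at least $\eta e^w\sigma(-w)\ge\eta/2$. At the end of the window, $w\ge\log\log t-O(1)$, which proves the claim. ∎
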